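# The Horizon Needed to Identify a Policy Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervisor that can reconfigure an environment may try to find out which parameters of a Boltzmann linear policy an agent controls. We ask how well the agent must optimize for this to be possible at all. Suppose there are $k+1$ actions, the discount factor is $\gamma$, and the agent controls at most $m$ parameters per action. In the worst case over well-conditioned features, the largest tolerable suboptimality is, up to polynomial factors,

$$\left(\frac{\gamma}{1+k(1-\gamma)}\right)^{m}.$$

Above this value, agents with different policy spaces can play the same policy in every environment, so unlimited data do not help. Below it, a new identification rule recovers the policy space from success rates alone. Consequently, identifying an $\epsilon$-optimal agent takes an effective horizon of about $(k+1)m/\log(1/\epsilon)$. The impossibility rests on an inequality, valid in every finite discounted Markov Decision Process, between a randomized policy and the second-best deterministic one.

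## 1 Introduction

What a Reinforcement Learning agent can achieve depends on the policies it can represent. Metelli, Manneschi, and Restelli (2019; 2022) proposed to infer this *policy space* from behavior. In their model the agent controls an unknown subset of the parameters of a known policy class, and the other parameters stay at zero. A controllable parameter may go unnoticed in a task that has no use for it. They therefore let a supervisor modify the task, within a Configurable Markov Decision Process (Conf-MDP, Metelli, Mutti, and Restelli 2018), and observe the agent after it has adapted.

Their analysis assumes an optimal agent, and their bound on the power of the test depends on a likelihood gap, which the configuration is meant to enlarge. It does not say whether a revealing configuration exists. This matters because trained agents are only nearly optimal. If two agents have a near-optimal policy in common in every environment, no test is guaranteed to separate them.

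Designed environments have been used for other inference problems. Amin and Singh (2016) recover the reward of an optimal agent by choosing its dynamics. Dubey et al. (2026) rank candidate environments by their information about cognitive parameters. A separate literature studies when restricted agents need to randomize. Randomization can help under state aliasing (Singh, Jaakkola, and Jordan 1994), and the amount of aliasing bounds the number of actions to be mixed (Montúfar and Rauh 2017; Müller and Montúfar 2022). Those bounds concern policies chosen separately for each observation, whereas linear features couple all states. We know of no earlier limit on policy space identification that holds for all configurations.

Here we ask: *how close to optimal must an agent be, at a given horizon, for some experiment to reveal its policy space?* We determine the exact exponential rate. One might expect the horizon to be irrelevant, since the supervisor can start the agent in any state. However, two policy spaces can contain the same deterministic policies and differ only in how they randomize. To separate them, the supervisor has to make randomization profitable. We show that this can require a horizon proportional to the number of parameters, and that such a horizon always suffices.

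Section 2 fixes the model. Section 3 gives the impossibility result and Section 4 the identification rule that matches it. Section 5 combines the two. All proofs are in Appendix A.

## 2 Preliminaries

**Configurable Markov Decision Processes.** The actions are $\mathcal A=\{0,\dots,k\}$, with $k\ge1$. The state space consists of a finite set $\mathcal X$, a goal $\top$ and a trap $\bot$. The reward is $1$ in $\top$ and $0$ elsewhere. A *configuration* is any transition model together with an initial distribution. Our negative results hold even if the supervisor also chooses the reward, with values in $[0,1]$. Returns and value functions are normalized:

$$J(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t)\in[0,1].$$

We fix $\gamma\in[1/2,1)$ and write

$$H=\frac1{1-\gamma},\qquad \zeta=k(1-\gamma),\qquad \rho=\frac{\gamma}{1+\zeta}=\frac{H-1}{H+k}.$$

An *episode* is a trajectory that is stopped with probability $1-\gamma$ after each step. Under the goal reward, if $\top$ is absorbing, $J(\pi)$ is the probability that an episode visits $\top$.

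**Boltzmann Linear Policies.** Let $\phi:\mathcal X\to[-1,1]^q$ be a feature map, extended by zero to $\top$ and $\bot$. Let $\Phi$ be the $\mathcal X\times[q]$ matrix with columns $\phi_1,\dots,\phi_q$. The policies are

$$\pi_\theta(a|s)\propto\exp\big(\theta_a^T\phi(s)\big),\qquad \theta_0=0,\quad\theta_1,\dots,\theta_k\in\mathbb R^q.$$

The following is a quantitative form of the identifiability assumption of Metelli, Manneschi, and Restelli.

**Assumption 2.1** (Conditioning). For a known $\sigma\in(0,1]$, we have $\|\Phi v\|_\infty\ge\sigma\|v\|_1$ for all $v\in\mathbb R^q$.

A policy space is specified by $I=(I_1,\dots,I_k)$ with $I_a\subseteq[q]$. We set $\Theta_I=\{\theta:\theta_{a,j}=0\text{ for }j\notin I_a\}$ and call $\max_a|I_a|$ the *width* of $I$. So that optimal policies exist, we let $\Pi_I$ be the closure of $\{\pi_\theta:\theta\in\Theta_I\}$. We write $J_I^*=\max_{\Pi_I}J$.

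**Agents and Supervisors.** An *$\epsilon$-optimal agent* with space $I$ responds to each configuration with some $\pi\in\Pi_I$ satisfying $J(\pi)\ge J_I^*-\epsilon$. The supervisor chooses configurations adaptively, observes episodes of the responses, and outputs $\widehat I$. It is *$\delta$-correct* for $(\epsilon,m)$ if $\Pr(\widehat I\ne I)\le\delta$ for every $\epsilon$-optimal agent of width at most $m$. Throughout, $m\ge1$.

**Definition 2.1** (Critical Tolerance). Fix $q,k,m,\sigma,\gamma$. The critical tolerance $\epsilon^*$ is the supremum of the $\epsilon$ such that, for every feature map satisfying Assumption 2.1 and every $\delta>0$, some supervisor is $\delta$-correct for $(\epsilon,m)$.

The definition places no limit on the number of configurations or episodes.

## 3 Policy Spaces That No Configuration Separates

### 3.1 Randomized and Second-Best Policies

No policy outperforms the best deterministic policy. Our first result says that a policy which randomizes in many states can barely outperform the second-best one.

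Take any finite MDP with rewards in $[0,1]$, a set $X$ of $n$ states, and a stationary policy $\pi$ with full support on $X$. For a *labeling* $y\in\mathcal A^X$, let $J(y)$ be the return of the policy that plays $y_s$ in each $s\in X$ and follows $\pi$ elsewhere.

**Theorem 3.1** (Second-Best Inequality). *Let $y^*$ be a best labeling and $J_2=\max_{y\ne y^*}J(y)$. Define*

$$z_s=(1-\gamma)\,\frac{1-\pi(y_s^*|s)}{\pi(y_s^*|s)},\qquad \ell_s=\log(1+z_s),\qquad\Lambda=\sum_{s\in X}\ell_s .$$

*Let $B\subseteq X$ have maximum cardinality subject to $\sum_{s\in B}\ell_s\le1$. Then*

$$J(\pi)\le J_2+e^{-\Lambda}\min\big\{1,\ \gamma^{\,n-|B|-1}\big\}.$$

The factor $e^{-\Lambda}$ bounds the weight of $y^*$ when $\pi$ is decomposed into deterministic policies. The power of $\gamma$ appears because $\pi$ can beat $J_2$ only through episodes that visit most of $X$.

### 3.2 Indistinguishable Agents

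We apply the inequality to policies whose logits satisfy one linear constraint with positive coefficients.

**Lemma 3.1.** *Let $n\ge2$ and $\nu\in(0,1]^X$. Suppose $\pi(a|s)\propto e^{u_a(s)}$ on $X$, with $\langle\nu,u_a\rangle=0$ for all $a\in\mathcal A$. Then, in every MDP, some non-constant labeling $y$ satisfies*

$$J(y)\ge J(\pi)-\min\big\{(1+\zeta)^{-\|\nu\|_1},\ e^8\rho^{\|\nu\|_1}\big\}.$$

*Moreover, the labelings that are limits of such policies on $X$ are exactly the non-constant ones.*

The set of non-constant labelings does not depend on $\nu$, so agents with different constraints can all fall back on it. To obtain such agents, take $m+1$ states and the shifted indicator features

$$\phi_j(s)=\mathbf 1\{s=j\}-\frac1{m+1/2},\qquad j,s\in[m+1].\tag{1}$$

An agent that perceives every feature but the $j$-th is subject to the constraint $\nu^j=\mathbf 1-\frac12e_j$. Set

$$\varepsilon_m=\min\{(1+\zeta)^{-m},\ e^8\rho^m\}.$$

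**Theorem 3.2.** *Let $t\ge1$ and $q\ge t(m+1)$. There are features satisfying Assumption 2.1 with $\sigma=1/(2q^2)$, and $(m+1)^t$ distinct policy spaces of width $tm$, with the following property. For every transition model, initial distribution and reward in $[0,1]$, one policy belongs to all these spaces and is $t\varepsilon_m$-optimal in each.*

*Hence, if $\epsilon\ge t\varepsilon_m$, every supervisor succeeds with probability at most $(m+1)^{-t}$ against some $\epsilon$-optimal agent of width $tm$. This holds even if the supervisor observes entire policies.*

The agents need not try to hide. It is enough that each returns the best deterministic behavior it can represent, with a common rule for ties. For instance, with four actions, $\gamma=0.98$ and $m=200$, there are 201 agents that are within $10^{-5}$ of their own optimum in every environment and always act identically.

The use of closures is not essential. If $\epsilon>t\varepsilon_m$, each agent can use finite parameters whose action distributions are as close as we like to the common ones. This defeats any supervisor with a fixed budget of observations.

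## 4 Policy Space Identification from Returns

We now show that the rate $\rho^m$ is attainable for all well-conditioned features and all policy spaces. The idea is to perturb the dynamics in a way that has exactly the effect of shifting one parameter. An agent that controls the parameter can undo the shift, so its optimal return does not move.

### 4.1 Tilted Locks

Our environments are variants of the combination lock (see, e.g., Koenig and Simmons 1993). Set

$$N=m+1,\qquad\eta=\frac1{2N},\qquad w=e^{\eta}\max\Big\{1-\gamma,\frac1{2kN}\Big\},\qquad\Delta=\frac{\sigma\rho^{N}}{66\,kN^3}.$$

**Definition 4.1** (Tilted Lock). Take an action $a\in[k]$, an ordered set $C\subseteq\mathcal X$ of $n\le N$ states, a subset $D\subseteq C$, and a *tilt* $x\in[-\eta,\eta]^C$. The correct action in $s\in C$ is $y_s=0$ if $s\in D$, and $y_s=a$ otherwise. For $b\ne y_s$, let

$$w_{sb}(x)=w\exp\big(x_s(\mathbf 1\{b=a\}-\mathbf 1\{y_s=a\})\big).$$

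The configuration $\mathrm{Lock}(a,C,D,x)$ starts in the first state of $C$. The correct action leads to the next state, or to $\top$ from the last one. An action $b\ne y_s$ stays in $s$ with probability $(1-w_{sb}(x))/\gamma$ and otherwise leads to $\bot$. All states outside $C$ are absorbing.

These are valid probabilities, since $\gamma\ge1/2$ and $e^{2\eta}<2$ give $w_{sb}(x)\in[1-\gamma,1]$. We write $J_I^*(x)$ for the agent's optimal return in this lock, and regard each $\phi_j$ as a vector on $C$.

For $W\subseteq[q]$, a *spanner* is a set $C$ of $|W|$ states that maximizes $|\det\Phi_{C,W}|$. This is the barycentric spanner of Awerbuch and Kleinberg (2004).

**Lemma 4.1.**

1. *If $j\in I_a$, then $J_I^*(\pm\eta\phi_j)=J_I^*(0)$ for all $C$ and $D$.*
2. *Let $C$ be a spanner for $W$, with $|W|\le N$. Let $\nu\in\mathbb R^C$ be nonzero and orthogonal to every $\phi_j$ with $j\in I_a$. Suppose $D=\{s:\nu_s<0\}$ has at most $|C|/2$ elements. Then some $j\in W$ and some choice of sign satisfy*
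$$J_I^*(\pm\eta\phi_j)\le J_I^*(0)-\Delta.$$

The condition on $|D|$ can always be met by replacing $\nu$ with $-\nu$. It is what gives the exact rate: in the states of $D$ a third action may mask the one under test, and the proof can afford this in only half of the lock.

### 4.2 Elimination Rule

**Identification Rule 4.1.** For each $a\in[k]$, start from $U=[q]$ and repeat the following round until $U$ is empty or a round removes nothing. Then set $\widehat I_a=U$.

1. Choose $W\subseteq U$ with $|W|=\min\{|U|,N\}$, and a spanner $C$ for $W$.
2. Form a list of subsets of $C$. If $W=U$, include for each row $\nu$ of $\Phi_{C,W}^{-1}$ the smaller of $\{\nu<0\}$ and $\{\nu>0\}$, breaking ties arbitrarily. Otherwise, include all subsets with at most $|C|/2$ elements.
3. For each $D$ in the list, estimate the agent's success rate in $\mathrm{Lock}(a,C,D,x)$ for $x=0$ and for $x=\pm\eta\phi_j$, $j\in W$.
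4. Remove $j$ from $U$ if, for some $D$, one of its tilts lowers the estimate by more than $\Delta/2$.

**Theorem 4.1.** *Under Assumption 2.1, let $\epsilon\le\Delta/4$. Set $M=3kq^3$ if $m\ge q-1$, and $M=3kqN2^N$ otherwise. Identification Rule 4.1 uses at most $M$ configurations. With $\lceil32\Delta^{-2}\log(2M/\delta)\rceil$ episodes in each, it is $\delta$-correct for $(\epsilon,m)$.*

The rule observes one bit per episode and assumes no likelihood gap. Without a bound on the width one takes $m=q$. If then $H\ge(k+1)q$, the total number of episodes is polynomial in $k$, $q$, $1/\sigma$ and $\log(1/\delta)$, and an inverse polynomial suboptimality is tolerated.

## 5 The Critical Tolerance and the Critical Horizon

The two preceding sections match up to a polynomial factor.

**Theorem 5.1.** *For $1\le m<q$ and $\sigma\le1/(2q^2)$,*

$$\frac{\sigma\rho}{264\,k(m+1)^3}\;\rho^m\ \le\ \epsilon^*\ \le\ e^8\rho^m,\qquad\rho=\frac{\gamma}{1+k(1-\gamma)}.$$

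The lower bound is attained by a supervisor that changes only the dynamics and sees only successes. The upper bound applies to one that also chooses rewards and reads whole policies. These extra powers therefore do not change the rate.

Solving for the horizon gives a sharp threshold.

**Corollary 5.1.** *In the setting of Theorem 5.1, consider a sequence of problem sizes with $\log(kq/\sigma)=o(\log(1/\epsilon))$ and $\log(1/\epsilon)=o(m)$. Let*

$$H^*=\frac{(k+1)\,m}{\log(1/\epsilon)},$$

*and fix $c\in(0,1)$. Eventually, if $H\ge(1+c)H^*$, then $\epsilon$-optimal agents of width at most $m$ can be identified for every feature map satisfying Assumption 2.1. If $H\le(1-c)H^*$, then for some such map no supervisor does better than guessing among $m+1$ agents.*

## 6 Discussion and Conclusions

We determined how much suboptimality policy space identification can withstand. At horizon $H$, the number of parameters that a supervisor can be sure to resolve is of order $H\log(1/\epsilon)$, and more demonstrations do not raise it. The hidden differences are harmless when the aim is to choose a good configuration at the same horizon, since the optimal returns of the agents in Theorem 3.2 agree to within $t\varepsilon_m$ everywhere. They matter when the aim is to certify what an agent perceives.

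The threshold is a worst case over features, and particular feature maps may be much easier. It concerns stationary Boltzmann policies and additive suboptimality; Gaussian policies are not covered. The impossibility applies to every configuration space, but the rule needs one that contains the tilted locks. We leave open the exact polynomial factor in Theorem 5.1, and whether polynomially many configurations attain the rate when $m$ is much smaller than $q$.

## References

- Amin, K., and Singh, S. 2016. Towards resolving unidentifiability in inverse reinforcement learning. arXiv:1601.06569.
- Awerbuch, B., and Kleinberg, R. 2004. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*.
- Dadashi, R.; Ali Taïga, A.; Le Roux, N.; Schuurmans, D.; and Bellemare, M. G. 2019. The value function polytope in reinforcement learning. *ICML*.
- Dai, P., and Goldsmith, J. 2009. Finding best k policies. *Algorithmic Decision Theory*.
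- Dubey, M.; Rubavicius, R.; Siddharth, N.; and Ramamoorthy, S. 2026. Identifying informative environments for cognition parameter inference via Bayesian experimental design. arXiv:2607.28894.
- Feinberg, E. A., and Rothblum, U. G. 2012. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research* 37(1).
- Koenig, S., and Simmons, R. G. 1993. Complexity analysis of real-time reinforcement learning. *AAAI*.
- Metelli, A. M.; Manneschi, G.; and Restelli, M. 2019. Policy space identification in configurable environments. arXiv:1909.03984. Journal version: *Machine Learning*, 2022.
- Metelli, A. M.; Mutti, M.; and Restelli, M. 2018. Configurable Markov decision processes. *ICML*.
- Montúfar, G., and Rauh, J. 2017. Geometry of policy improvement. arXiv:1704.01785.
- Müller, J., and Montúfar, G. 2022. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. *ICLR*.
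- Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.
- Singh, S.; Jaakkola, T.; and Jordan, M. I. 1994. Learning without state-estimation in partially observable Markovian decision processes. *ICML*.

## A Proofs and Derivations

We use two standard facts about finite discounted MDPs (Puterman 1994). First, some deterministic stationary policy is optimal among all history-dependent policies. Second, $J(\pi')-J(\pi)$ is the expected discounted sum, along trajectories of $\pi'$, of the advantages with respect to $\pi$. We call the latter the performance difference identity.

### A.1 The Second-Best Inequality

**Proof of Theorem 3.1.** In each state outside $X$, replace the actions by a single action, their average under $\pi$. The deterministic stationary policies are then exactly the labelings. Write

$$T(y)=\{s:y_s\ne y_s^*\},\qquad z^T=\prod_{s\in T}z_s,\qquad\Gamma=J(y^*)-J_2\in[0,1].$$

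*Step 1: decomposing $\pi$.* Decompositions into deterministic policies are classical (Feinberg and Rothblum 2012; Dadashi et al. 2019). We use the determinantal form of Müller and Montúfar (2022).

Let $P_\pi$ be the transition matrix and $K(\pi)=\det(\mathrm{Id}-\gamma P_\pi)>0$. By Cramer's rule, $K(\pi)$ and $K(\pi)J(\pi)$ are affine in each $\pi(\cdot|s)$ separately. Hence

$$J(\pi)=\sum_y\alpha_yJ(y),\qquad\alpha_y=\frac{K(y)}{K(\pi)}\prod_{s\in X}\pi(y_s|s),\qquad\sum_y\alpha_y=1.\tag{2}$$

The $(s,s)$ entry of $(\mathrm{Id}-\gamma P_y)^{-1}$ lies in $[1,H]$. It equals a minor that does not depend on $y_s$, divided by $K(y)$. Changing one label therefore multiplies $K$ by at least $1-\gamma$. Summing over the labelings with $T(y)=T$, and then over $T$, gives

$$\sum_{y:T(y)=T}\alpha_y\ge\alpha_{y^*}z^T,\qquad\alpha_{y^*}e^\Lambda\le1.\tag{3}$$

By (2) and (3), $J(\pi)-J_2\le\Gamma e^{-\Lambda}$. This proves the bound $e^{-\Lambda}$. It proves the whole theorem if $\Gamma=0$, and also if $\Lambda\le1$, since then $B=X$. From now on, assume $\Gamma>0$ and $\Lambda>1$.

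*Step 2: the cost of deviating.* Run one episode of $y^*$. Let $h_s$ be the probability that it visits $s$. For $s\in T$, let $h_s^T$ be the probability that $s$ is the first state of $T$ that it visits.

Fix $y\ne y^*$, let $T=T(y)$, and take $s\in T$. Consider the policy that follows $y^*$ until it reaches $s$, and $y$ from then on. Its return is $J(y^*)-h_s\big(V^{y^*}(s)-V^y(s)\big)$. It only ever plays $y_s$ in $s$. The MDP in which $s$ has this single action has an optimal labeling, and that labeling differs from $y^*$. The return is therefore at most $J_2$, which means

$$h_s\big(V^{y^*}(s)-V^y(s)\big)\ge\Gamma.$$

In particular, $h_s\ge\Gamma$ for every $s\in X$. The labelings $y$ and $y^*$ agree until $T$ is reached, so

$$J(y^*)-J(y)=\sum_{s\in T}h_s^T\big(V^{y^*}(s)-V^y(s)\big)\ge\Gamma f(T),\qquad f(T):=\sum_{s\in T}\frac{h_s^T}{h_s}.$$

For $s\in T$, $h_s$ is at most the probability $\sum_{s'\in T}h_{s'}^T$ of visiting $T$. Thus $f(T)\ge1$ for $T\neq\emptyset$, while $f(\emptyset)=0$. By (2) and (3),

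$$J(\pi)-J_2\le\alpha_{y^*}\Gamma\Big(1-\sum_{T\ne\emptyset}z^T\big(f(T)-1\big)\Big)=\alpha_{y^*}\Gamma\sum_Tz^T\big(1-f(T)\big).$$

Let $\mathbf T$ be a random set, independent of the episode, that contains each $s$ independently with probability $z_s/(1+z_s)=1-e^{-\ell_s}$. Then $\Pr(\mathbf T=T)=e^{-\Lambda}z^T$, and (3) yields

$$J(\pi)-J_2\le\Gamma\,\big(1-\mathbb Ef(\mathbf T)\big)_+.\tag{4}$$

*Step 3: an integral formula.* List the states of $X$ visited by the episode in order of first visit. Assign them consecutive intervals $O_s$ of length $\ell_s$, starting at $0$, and put $O_s=\emptyset$ for unvisited states. The intervals cover $[0,Z)$ for a random $Z\le\Lambda$. Given the episode, $s$ is the first visited state of $\mathbf T$ with probability $\int_{O_s}e^{-t}dt$. Define

$$R(t)=\sum_{s\in X}\frac{\mathbb E\,|O_s\cap(t,\infty)|}{h_s},$$

where $|\cdot|$ denotes length. Note that $R(0)=\Lambda$. By Fubini's theorem,

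$$\mathbb Ef(\mathbf T)=\sum_s\frac1{h_s}\,\mathbb E\int_{O_s}e^{-t}dt=\Lambda-\int_0^\Lambda e^{-t}R(t)\,dt.$$

Since $\int_0^\Lambda e^{-t}(\Lambda-t)\,dt=\Lambda-1+e^{-\Lambda}$, we obtain

$$1-\mathbb Ef(\mathbf T)=e^{-\Lambda}-\int_0^\Lambda e^{-t}\big(\Lambda-t-R(t)\big)\,dt.\tag{5}$$

*Step 4: two bounds on $R$.* We claim that, for $t\in[0,\Lambda]$,

$$R(t)\le\frac{(\Lambda-t)\Pr(Z>t)}{\Gamma}\qquad\text{and}\qquad R(t)\le\Lambda-t.\tag{6}$$

The first bound follows from $h_s\ge\Gamma$ and $\sum_s|O_s\cap(t,\infty)|=(Z-t)_+$.

For the second, let $E=\{Z>t\}$. We may assume $\Pr(E)>0$, as otherwise $R(t)=0$. Let $E_s$ be the event that $E$ holds and $s$ is visited, and let $\xi_s=\ell_s-|O_s\cap[0,t]|\ge0$. The length $|O_s\cap(t,\infty)|$ equals $\xi_s$ on $E_s$ and vanishes elsewhere. On $E\setminus E_s$, the variable $\xi_s$ takes its largest possible value $\ell_s$. Since $h_s\ge\Pr(E_s)$,

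$$\frac{\mathbb E\,|O_s\cap(t,\infty)|}{h_s}\le\mathbb E[\xi_s\mid E_s]\le\mathbb E[\xi_s\mid E].$$

If $\Pr(E_s)=0$, the left side is zero and the outer inequality still holds. On $E$ we have $\sum_s\xi_s=\Lambda-t$, so summing over $s$ proves the claim.

*Step 5: conclusion.* By the second bound in (6), the integrand in (5) is nonnegative. We may therefore restrict the integral to $[\Lambda-1,\Lambda]$, where

$$\int_{\Lambda-1}^\Lambda e^{-t}(\Lambda-t)\,dt=e^{-\Lambda}\int_0^1ve^v\,dv=e^{-\Lambda}.$$

Together with the first bound in (6), this gives

$$1-\mathbb Ef(\mathbf T)\le\int_{\Lambda-1}^\Lambda e^{-t}R(t)\,dt\le\frac{e^{-\Lambda}\Pr(Z>\Lambda-1)}{\Gamma}.$$

If $Z>\Lambda-1$, the lengths $\ell_s$ of the unvisited states sum to less than $1$, so there are at most $|B|$ such states. The episode then visits at least $n-|B|$ distinct states, which has probability at most $\gamma^{n-|B|-1}$. Substituting in (4) completes the proof. ∎

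### A.2 Results on Indistinguishability

**Proof of Lemma 3.1.** If $y^*$ is non-constant, take $y=y^*$ and use (2). Suppose instead that $y^*\equiv a$.

We first find a non-constant labeling with return at least $J_2$. This is a case of the known fact that a second-best policy can be found one switch away from a best one (Dai and Goldsmith 2009); we give a direct argument. Let $y'\ne y^*$ attain $J_2$, and suppose it is constant too.

If some other action in some state of $X$ has nonnegative advantage with respect to $y'$, switch to it. As $n\ge2$, the result is non-constant, and its return is at least $J_2$. Otherwise every deviation from $y'$ has negative advantage. But $y^*$ deviates in every state of $X$, and $J(y^*)\ge J(y')$. By the performance difference identity, $X$ is never reached, so all labelings have the same return.

It remains to bound the error in Theorem 3.1. By the inequality of arithmetic and geometric means,

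$$z_s=(1-\gamma)\sum_{b\ne a}e^{u_b(s)-u_a(s)}\ge\zeta\exp\Big(\frac1k\sum_{b\ne a}\big(u_b(s)-u_a(s)\big)\Big).$$

Hence $c_s=\log(z_s/\zeta)$ satisfies $\sum_s\nu_sc_s\ge0$. With $\kappa=\zeta/(1+\zeta)$, convexity gives

$$\log(1+\zeta e^c)\ge\log(1+\zeta)+\kappa c\qquad\text{for all }c\in\mathbb R.\tag{7}$$

Therefore $\Lambda\ge\sum_s\nu_s\ell_s\ge\|\nu\|_1\log(1+\zeta)$, which proves the first bound.

For the second, note that $\kappa\ge1/(H+1)$ and that $\gamma^{-(H+1)}\le8$ for $H\ge2$. Thus $\kappa\log8\ge\log(1/\gamma)$. By (7) and Bernoulli's inequality, every $s$ satisfies both

$$\ell_s+\log\frac1\gamma\ \ge\ \log\frac1\rho+\kappa c_s\qquad\text{and}\qquad8\ell_s\ \ge\ \log(1+8z_s)\ \ge\ \log\frac1\rho+\kappa c_s.$$

Use the first inequality for $s\notin B$ and the second for $s\in B$, multiply by $\nu_s$, and sum. The left sides are nonnegative and $\nu_s\le1$, so

$$(n-|B|)\log\frac1\gamma+\Lambda+7\ \ge\ \|\nu\|_1\log\frac1\rho.$$

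It follows that $e^{-\Lambda}\gamma^{n-|B|-1}\le2e^7\rho^{\|\nu\|_1}\le e^8\rho^{\|\nu\|_1}$.

Finally, let $y$ be non-constant. For each action $b$, define $\tilde u_b(s)=1$ if $y_s=b$, and otherwise

$$\tilde u_b(s)=-\frac{\sum_{s':y_{s'}=b}\nu_{s'}}{\sum_{s':y_{s'}\ne b}\nu_{s'}}.$$

Then $\tilde u_b\perp\nu$, and $y_s$ is the unique maximizer of $b\mapsto\tilde u_b(s)$. The logits $u_b=\lambda(\tilde u_b-\tilde u_0)$ satisfy $u_0=0$ and yield $y$ as $\lambda\to\infty$. Conversely, approaching a constant labeling $a$ would require $u_a-u_b>0$ throughout $X$ for $b\ne a$. This contradicts $u_a-u_b\perp\nu$. ∎

**Proof of Theorem 3.2.** Let $\mathcal X=[q]$ and choose $t$ disjoint blocks of $m+1$ states. On each block use the features (1), extended by zero. Use plain indicators for the remaining states.

Within a block, $\langle\nu^j,\phi_i\rangle=\nu_i^j-1=-\frac12\mathbf 1\{i=j\}$. Hence $v_j=-2\langle\nu^j,\Phi v\rangle$ for the block coordinates of any $v$, while $v_j=(\Phi v)_j$ for the others. So $|v_j|\le2q\|\Phi v\|_\infty$ for all $j$, and Assumption 2.1 holds with $\sigma=1/(2q^2)$. The same identity shows that, on a block, the features other than $\phi_j$ span exactly $(\nu^j)^\perp$.

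Consider the spaces in which $I_1=\dots=I_k$ consists of all block features except one per block. There are $(m+1)^t$ of them, each of width $tm$. Their policies are uniform outside the blocks.

Let $\mathcal Y$ be the finite set of policies that are uniform outside the blocks and play a non-constant labeling on each block. By Lemma 3.1, $\mathcal Y\subseteq\Pi_I$ for each of these spaces.

Fix an MDP and $\theta\in\Theta_I$. Apply Lemma 3.1 to one block at a time, with $\|\nu^j\|_1=m+\frac12$. This turns $\pi_\theta$ into a member of $\mathcal Y$ and loses at most $t\varepsilon_m$. By continuity of $J$,

$$\max_{\mathcal Y}J\ \ge\ J_I^*-t\varepsilon_m.$$

Let every agent play the first maximizer in a fixed ordering of $\mathcal Y$. The law of the supervisor's output is then the same for all $(m+1)^t$ agents. For one of them, the output is correct with probability at most $(m+1)^{-t}$. ∎

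### A.3 Results on the Identification Rule

**Proof of Lemma 4.1.** Let $s^+$ be the successor of $s$ in the lock. The Bellman equation reads

$$V(s)=\gamma\,\pi(y_s|s)V(s^+)+\sum_{b\ne y_s}\pi(b|s)\big(1-w_{sb}(x)\big)V(s).$$

Solving it along the lock gives $J(\pi_\theta)=\gamma^ne^{-\mathcal L(\theta,x)}$, where

$$\mathcal L(\theta,x)=\sum_{s\in C}\log\Big(1+\sum_{b\ne y_s}w_{sb}(x)\,e^{(\theta_b-\theta_{y_s})^T\phi(s)}\Big).$$

This formula defines $\mathcal L$ for all $x\in\mathbb R^C$, including tilts too large to be implemented. The function $\mathcal L$ is nonnegative, jointly convex, and $1$-Lipschitz in each $x_s$. Hence

$$F(x)=\inf_{\theta\in\Theta_I}\mathcal L(\theta,x)$$

is finite, convex and $1$-Lipschitz in each coordinate. For implementable tilts, $J_I^*(x)=\gamma^ne^{-F(x)}$.

Adding $c\phi_j$ to $x$ has the same effect on $\mathcal L$ as adding $c$ to $\theta_{a,j}$. This proves part 1.

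For part 2, let $g$ be a subgradient of $F$ at $0$. Let $\chi_s=-1$ on $D$ and $\chi_s=1$ on $C\setminus D$, and set $\beta=-\langle g,\chi\rangle$. Then $\beta\le n$, and

$$F(t\chi)\ge F(0)-t\beta\qquad\text{for all }t.\tag{8}$$

*Step 1: $\beta\ge we^{-F(0)}$.* Fix $\theta\in\Theta_I$. Obtain $\tilde\pi(\cdot|s)$ from $\pi_\theta(\cdot|s)$ by multiplying the probabilities of the incorrect actions by $w$ and renormalizing. Then $\mathcal L(\theta,0)=-\sum_s\log\tilde\pi(y_s|s)$, and

$$-\frac{d}{dt}\mathcal L(\theta,t\chi)\Big|_{t=0}=\sum_{s\notin D}\big(1-\tilde\pi(a|s)\big)+\sum_{s\in D}\tilde\pi(a|s).\tag{9}$$

Since $\sum_s\nu_s\,\theta_a^T\phi(s)=0$, some state $s$ has $\nu_s\ne0$ and $\nu_s\,\theta_a^T\phi(s)\le0$. In that state, the incorrect member of $\{0,a\}$ is at least as likely under $\pi_\theta$ as the correct one. Its term in (9) is therefore at least $w\,\tilde\pi(y_s|s)\ge we^{-\mathcal L(\theta,0)}$, and all other terms are nonnegative.

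The second derivative of $t\mapsto\mathcal L(\theta,t\chi)$ is at most $n/4$. So for $t>0$,

$$F(t\chi)\le\mathcal L(\theta,0)-t\,we^{-\mathcal L(\theta,0)}+nt^2/8.$$

Let $\mathcal L(\theta,0)$ tend to $F(0)$, compare with (8), and let $t\to0$. This proves the step.

*Step 2: $\beta e^{-F(0)}\ge Q/(6kN)$, where $Q=(1+kw)^{-n}$.* Let $\tau=\log(4kN)$, so that $\tau\le4kN/e$.

If $\beta\tau\ge1/4$, then $\beta\ge e/(16kN)\ge1/(6kN)$. Also $e^{-F(0)}\ge e^{-\mathcal L(0,0)}=Q$, and the claim follows.

Suppose $\beta\tau<1/4$. In $\mathcal L(0,\tau\chi)$, each state outside $D$ contributes at most $kwe^{-\tau}\le1/(4N)$, and each state of $D$ contributes at most $\log(1+kw)$. By (8) and $|D|\le n/2$,

$$F(0)\le\mathcal L(0,\tau\chi)+\beta\tau\le\frac12+\frac n2\log(1+kw).$$

Step 1 now gives $\beta e^{-F(0)}\ge we^{-2F(0)}\ge wQ/e\ge Q/(6kN)$, using $w\ge1/(2kN)$.

*Step 3: from $\chi$ to a single feature.* By Assumption 2.1, $\Phi_{C,W}$ is invertible. By Cramer's rule and the maximality of its determinant, every row of $\Phi_{\mathcal X,W}$ is a combination of the rows of $\Phi_{C,W}$ with coefficients in $[-1,1]$.

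Write $\chi=\Phi_{C,W}v$. Then $\|\Phi_{\mathcal X,W}v\|_\infty\le n$, so $\|v\|_1\le N/\sigma$. Since $\beta=-\sum_{j\in W}v_j\langle g,\phi_j\rangle$, some $j\in W$ has $|\langle g,\phi_j\rangle|\ge\sigma\beta/N$. For the appropriate sign, the subgradient inequality gives

$$F(\pm\eta\phi_j)\ge F(0)+\frac{\sigma\beta}{2N^2}.$$

The increment lies in $[0,1]$, where $1-e^{-u}\ge u/2$. By Step 2,

$$J_I^*(0)-J_I^*(\pm\eta\phi_j)\ \ge\ \gamma^ne^{-F(0)}\frac{\sigma\beta}{4N^2}\ \ge\ \frac{\sigma\gamma^nQ}{24\,kN^3}.$$

Finally, $1+kw\le e^\eta(1+\zeta)\big(1+\frac1{2N}\big)\le(1+\zeta)e^{1/N}$. Hence $\gamma^nQ\ge\rho^N/e$, and $24e<66$ completes the proof. ∎

**Proof of Theorem 4.1.** For each action there are at most $q$ rounds. A round uses at most $3|W|$ locks for each listed set. The list has at most $2^N$ members, and at most $q$ members when $W=U$. If $m\ge q-1$, then $W=U$ in every round. This gives the bound $M$.

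Apply Hoeffding's inequality to each configuration, conditionally on the past and on the agent's response, and take a union bound. With probability at least $1-\delta$, every estimate differs from the return of the policy played by less than $\Delta/8$. Assume this event. As $\epsilon\le\Delta/4$, each estimated drop then differs from the corresponding drop in $J_I^*$ by less than $\Delta/2$.

By part 1 of Lemma 4.1, no element of $I_a$ is ever removed. Thus $I_a\subseteq U$ throughout. It remains to show that a round with $U\ne I_a$ removes something. We find a nonzero $\nu\in\mathbb R^C$ orthogonal to the features in $I_a$:

- If $W=U$, take $j\in U\setminus I_a$ and let $\nu$ be row $j$ of $\Phi_{C,W}^{-1}$.
- If $W\ne U$, then $|C|=m+1>|I_a|$, so such a $\nu$ exists by dimension.

In both cases, for a suitable sign of $\nu$, the set $\{\nu<0\}$ has at most $|C|/2$ elements and is in the list. By part 2 of Lemma 4.1, some tested tilt lowers $J_I^*$ by at least $\Delta$, so its feature is removed. The rule therefore stops with $U=I_a$. ∎

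### A.4 Results on the Threshold

**Proof of Theorem 5.1.** Theorem 4.1 gives $\epsilon^*\ge\Delta/4$, which is the lower bound. If $\epsilon\ge e^8\rho^m$, Theorem 3.2 with $t=1$ provides features for which no supervisor is $\delta$-correct with $\delta<1/2$. This is the upper bound. ∎

**Proof of Corollary 5.1.** Let $H=\lambda H^*$ with $\lambda>0$ fixed. Since $\log(1/\epsilon)=o(m)$, we have $H/(k+1)\to\infty$. Therefore

$$m\log\frac1\rho=m\log\Big(1+\frac{k+1}{H-1}\Big)=\frac{1+o(1)}{\lambda}\log\frac1\epsilon.$$

The prefactors in Theorem 5.1 are $\epsilon^{o(1)}$, so both bounds there equal $\epsilon^{1/\lambda+o(1)}$. For $\lambda=1+c$ the lower bound eventually exceeds $\epsilon$, and Theorem 4.1 applies. For $\lambda=1-c$ the upper bound is eventually below $\epsilon$, and Theorem 3.2 applies. Both bounds increase with $H$, which covers the remaining horizons. ∎
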